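# Fault-Intolerant Process Planning with Dependent Stages: A $k^{\Theta(\sqrt m)}$ Threshold for $k\ge m$

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Fault-Intolerant Process Planning (SFIPP), a planner picks one of $k$ actions at each of $m$ stages, is rewarded only if no stage fails, and observes the first stage that does. Kaczmarczyk, Choo, Boehmer, Tambe and Xu showed that polynomially many rounds suffice to learn this problem when the stages are independent. We determine how much of this guarantee survives without independence.

For $k\ge m\ge2$ and every horizon $T\ge 2$, the minimax regret is

$$\min\Big\{T,\ \frac{mT}{(\log_k T)^2},\ \sqrt{k^mT}\Big\},$$

up to a factor $O(\log(2+(\log_kT)^2/m))$. Thus, for $k\ge m$, regret stays linear for $k^{\Theta(\sqrt m)}$ rounds, far fewer than the $k^m$ needed to try every plan. The lower bound holds with i.i.d. rounds. The upper bound holds against an oblivious adversary and places no limit on computation.

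## 1 Introduction

Many processes, from chemical synthesis to moving a convoy past a line of sensors, are worthless as soon as one step goes wrong. Kaczmarczyk et al. [KCB+25] model them as SFIPP. Their StagedBandit algorithm runs one bandit learner per stage, and its regret is at most the sum of the per-stage regrets. With a minimax-optimal learner this is $O(m\sqrt{kT})$.

That analysis needs stages to succeed independently and with fixed probabilities. In applications, however, one hidden cause often affects many stages. An impure batch enters every step of a synthesis, and the same weather affects every sensor. One can always fall back on a bandit with $k^m$ arms, but this discards the index of the failing stage. How much is that index worth once independence is gone?

We show that, when $k\ge m$, it reduces the exponent of the learning time at constant accuracy from $m$ to order $\sqrt m$, and no further.

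### 1.1 Our Contributions

1. **A lower bound.** We construct a distribution over deterministic SFIPP instances in which a secret plan has advantage $\Omega(1/q)$, for any $1\le q<m$. All plans that agree with the secret in at most $\sqrt{qm}/8$ stages receive *exactly* the same feedback distribution. For $k\ge m$, this forces regret $\Omega(T/q)$ for $k^{\Omega(\sqrt{qm})}$ rounds.

2. **An upper bound.** For all $k\ge2$ and $26/m\le\varepsilon\le 1/2$, regret $\varepsilon T$ is attainable against an oblivious adversary once $T\ge(mk)^{O(\sqrt{m\log(1/\varepsilon)/\varepsilon})}$. The algorithm is not computationally efficient.

3. **The minimax regret at every horizon.** For $k\ge m$, these bounds and a simpler one for long horizons determine the minimax regret up to a factor $O(\log\log T)$. In particular, for $1/m\le \varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a universal constant, the horizon needed for average regret $\varepsilon$ lies between $k^{\Omega(\sqrt{m/\varepsilon})}$ and $k^{O(\sqrt{m\log(1/\varepsilon)/\varepsilon})}$.

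**Outline of paper.** Section 2 gives the model and prior work. Sections 3 and 4 prove the lower and upper bounds, and Section 5 combines them. Section 6 lists what remains open. The appendix has full proofs of the three lemmas that are only sketched in the main text.

**Notation.** We write $[n]=\{1,\dots,n\}$ and take $0^0=1$. Throughout, $m,k\ge2$, and asymptotic notation hides only universal constants.

## 2 Formalizing SFIPP with Dependent Stages

A *plan* is a vector $b\in[k]^m$. A *scenario* is a matrix $X\in\{0,1\}^{m\times k}$, that is, a deterministic instance in the sense of [KCB+25]. The scenario *allows* action $i$ at stage $s$ if $X_{s,i}=1$. Let

$$\tau(b,X)=\min\{s: X_{s,b_s}=0\},$$

with $\tau(b,X)=m+1$ if there is no such stage. In the latter case $b$ *succeeds*.

In round $t\in[T]$, the planner chooses $b_t$, observes only $\tau(b_t,X_t)$, and earns $1$ if $b_t$ succeeds. Choosing the actions one stage at a time would not help, since all one learns on reaching a stage is that the earlier ones were passed. The horizon $T$ is known. We consider two settings.

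- **Dependent stages.** The $X_t$ are i.i.d. from an unknown distribution $D$. Let $f_D(b)$ be the success probability of $b$. The regret is $T\max_a f_D(a)-\mathbb E\sum_t f_D(b_t)$.
- **Adversarial scenarios.** The sequence $X_1,\dots,X_T$ is arbitrary but fixed in advance. The regret is the total reward of the best fixed plan minus the planner's expected total reward.

Let $R_T^{\rm dep}$ and $R_T^{\rm adv}$ be the minimax regrets over randomized planners. Averaging over i.i.d. sequences gives $R_T^{\rm dep}\le R_T^{\rm adv}$. The model of [KCB+25] is the first setting with independent entries $X_{s,i}\sim\mathrm{Bernoulli}(p_{s,i})$.

**Example 1.** Let $m=k=2$, and let $D$ be uniform on

$$\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad\begin{bmatrix}1&1\\0&0\end{bmatrix}.$$

Plan $(1,1)$ succeeds with probability $1/3$. Every other plan fails at stage 1 with probability $1/3$ and at stage 2 with probability $2/3$. So the feedback for $(1,2)$ gives no sign that its first action is right.

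### 2.1 Connections to Prior Work

**Cascading bandits.** Product rewards with first-failure feedback go back to Kveton et al. [KWAS15], and Vial et al. [VSSS22] give minimax rates for the related click model. Both assume independent outcomes. Čertík [Č26] allows dependence in runs that stop at the first error. There, however, the observed prefix shows how *every* hypothesis would have fared on it, whereas our planner learns nothing about actions it did not play.

**Latent MDPs.** SFIPP with dependent stages is a latent MDP whose contexts are the scenarios. The closest earlier lower bound is that of Kwon et al. [KECM21], who use $M$ contexts to make all wrong action sequences of length $M$ look alike. Example 1, Lemma 3 and Proposition 5 adapt their idea. On its own, it hides an advantage $\varepsilon$ for $k^{\Theta(1/\varepsilon)}$ rounds, which is polynomial for constant $\varepsilon$. For $k\ge m$, our construction raises the exponent from $1/\varepsilon$ to $\sqrt{m/\varepsilon}$. Moment methods for reward-mixing MDPs [KECM22] need the number of contexts to be small. We make no such assumption.

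**Adversarial transitions.** In general MDPs with adversarial transitions and bandit feedback, regret is exponential in the episode length [TWYS21]. Schlisselberg et al. [SLM26] give matching bounds, as well as algorithms whose regret is exponential only in the number of adversarial steps. Here all $m$ steps are adversarial, so these do not improve on the $O(\sqrt{k^mT})$ bound for $k^m$ arms [AB09]. That bound is vacuous for $T\le k^m$.

**Techniques.** Using extremal polynomials to hide information below degree $\sqrt m$ is familiar from approximate inclusion–exclusion [LN90] and approximate degree [NS94]. Extrapolation by the three-circles theorem appears in population recovery [MS13]. The last step of our upper bound is the information-theoretic analysis of Thompson sampling [RV16], combined with minimax duality as in [BDKP15, LS19].

## 3 A Lower Bound for Dependent Stages

**Theorem 2.** *Let $1\le q\le m-1$ be an integer, and suppose $B:=\frac{k}{22}\sqrt{q/m}\ge2$. If $T\le B^{\sqrt{qm}/8}$, then $R_T^{\rm dep}\ge \frac{T}{16q}$.*

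The construction rewards plans that match a secret plan on $q+1$ random stages. A planner could detect this by guessing $q+1$ actions. We therefore add further tests, of small total weight, that cancel the signal exactly until order $\sqrt{qm}$ actions are right.

We first need a way to apply a test, with either sign, without leaking anything before the last stage. A *test* consists of a nonempty set $S\subseteq[m]$ and sets $G_s\subseteq[k]$ for $s\in S$. Put $\chi(b)=1$ if $b_s\in G_s$ for all $s\in S$, and $\chi(b)=0$ otherwise.

**Lemma 3.** *Every test has a* positive bundle *and a* negative bundle*, each a list of $|S|+1$ scenarios, such that for every plan $b$:*

1. *for $0\le n\le m-1$, exactly $1+|\{s\in S:s>n\}|$ scenarios of either bundle have $\tau(b,X)>n$;*
2. *$b$ succeeds in exactly $\chi(b)$ scenarios of the positive bundle and $1-\chi(b)$ scenarios of the negative bundle.*

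*Proof.* Let $X^0$ allow exactly $G_s$ at each $s\in S$. For $v\in S$, let $X^v$ allow exactly $[k]\setminus G_v$ at stage $v$, and exactly $G_s$ at each $s\in S$ with $s>v$. At all other stages these scenarios allow every action.

Fix $0\le n\le m$. The plan $b$ passes the first $n$ stages of every $X^v$ with $v>n$. Among the remaining scenarios, it passes the first $n$ stages of exactly one. That one is $X^v$ for the last $v\in S\cap[n]$ with $b_v\notin G_v$, or $X^0$ if there is no such $v$. Taking $n=m$, we see that $b$ succeeds in exactly one scenario, which is $X^0$ if and only if $\chi(b)=1$.

For the positive bundle, set the last row of every $X^v$ with $v\in S$ to zero. For the negative bundle, set the last row of $X^0$ to zero instead. ∎

A test on $S$ thus costs $|S|+1$ scenarios. The next lemma will show that the cancellation is cheap even at this price. Let $g_w(y)=1+y+\dots+y^{w-1}$, with $g_0=0$.

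**Lemma 4.** *Let $1\le q\le m-1$ and $h=\lceil\sqrt{qm}/8\rceil$. There are finitely many points $y_i\in[0,1]$ and reals $\theta_i$ with $\sum_i|\theta_i|\le\frac1{2m}$ such that*

$$\binom{w}{q+1}\Big/\binom{m}{q+1}=\sum_i\theta_i\,g_w(y_i)\qquad\text{for }w=0,1,\dots,h.$$

*Proof sketch.* The numerator equals $g_w^{(q)}(1)/q!$. Bound this functional by V. Markov's inequality and write it as a combination of point evaluations. ∎

*Proof of Theorem 2.* Fix a secret plan $a$. For a plan $b$, let $A(b)=\{s:b_s=a_s\}$ and $w=|A(b)|$. For $y\in[0,1]$ and nonempty $S\subseteq[m]$, put

$$\mu_y(S)=(1-y)^{|S|-1}y^{m-|S|}.$$

Then $(1-y)\mu_y(S)$ is the probability of $S$ when each stage is included independently with probability $1-y$. Hence, for $y<1$ and by continuity also for $y=1$,

$$\sum_{S\ne\emptyset}|S|\,\mu_y(S)=m,\qquad \sum_{S:\,S\cap A(b)\ne\emptyset}\mu_y(S)=g_w(y).\tag{1}$$

*The instance.* Take $h$, $y_i$ and $\theta_i$ from Lemma 4. Collect the following bundles, giving the stated weight to each scenario in the bundle.

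- For every $S$ of size $q+1$, take the positive bundle of the test $G_s=\{a_s\}$, with weight $1/\binom m{q+1}$.
- For every $i$ and every nonempty $S$, take a bundle of the test $G_s=[k]\setminus\{a_s\}$, with weight $|\theta_i|\mu_{y_i}(S)$. Use the positive bundle if $\theta_i>0$ and the negative bundle otherwise.

The total weight $M$ does not depend on $a$. By (1) and $|S|+1\le2|S|$,

$$M\le (q+2)+2m\sum_i|\theta_i|\le q+3.$$

Divide all weights by $M$ to obtain a distribution $D_a$.

*The feedback.* By Lemma 3(1), the probability of $\tau(b,X)>n$ depends on neither $a$ nor $b$ when $n\le m-1$. So the law of $\tau(b,X)$ is determined by $f_{D_a}(b)$.

A test of the second kind has $1-\chi(b)=1$ exactly when $S$ meets $A(b)$. Lemma 3(2) and (1) therefore give

$$M f_{D_a}(b)=\kappa+\binom{w}{q+1}\Big/\binom{m}{q+1}-\sum_i\theta_ig_w(y_i),$$

where $\kappa=\sum_{i:\theta_i>0}\theta_i\sum_{S\neq\emptyset}\mu_{y_i}(S)$.

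Call $b$ *uninformative* if $w\le h$. By Lemma 4, such a plan has $f_{D_a}(b)=\kappa/M$. Its feedback thus has a law $P_0$ that depends on neither $a$ nor $b$. On the other hand, $0\le g_m\le m$ on $[0,1]$, so

$$f_{D_a}(a)-\frac\kappa M\ge\frac{1-1/2}{q+3}\ge\frac1{8q}.$$

*The regret.* Draw $a$ uniformly at random. Since $h+1>\sqrt{qm}/8$ and $8e<22$, a fixed plan is informative with probability at most

$$\binom m{h+1}k^{-(h+1)}\le\Big(\frac{em}{(h+1)k}\Big)^{h+1}\le B^{-(h+1)}\le\frac1{2T}.$$

Run the planner on feedback drawn i.i.d. from $P_0$. Its plans are then independent of $a$, so all $T$ of them are uninformative with probability at least $1/2$. This run can be coupled with the run on $D_a$ so that the two agree up to and including the choice of the first informative plan. The regret, averaged over $a$, is therefore at least $\frac12\cdot\frac{T}{8q}$. ∎

The law $P_0$ is also the feedback law of an *independent* instance, the one with $p_{s,i}=P_0(\tau>s\mid\tau\ge s)$. Until it plays an informative plan, the planner therefore has no evidence that the model of [KCB+25] is violated.

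For long horizons, a single bundle suffices.

**Proposition 5.** *For all $T\ge1$, $R^{\rm dep}_T\ge\frac1{16}\min\{T/m,\sqrt{k^mT}\}$.*

*Proof.* Let $\Delta=\min\{\frac1{2(m+1)},\frac18\sqrt{k^m/T}\}$. For a secret $a$, give probability $\Delta$ to each scenario of the positive bundle with $S=[m]$ and $G_s=\{a_s\}$. Split the remaining probability, which is at least $1/2$, equally between the all-ones matrix and the same matrix with its last row set to zero.

All plans $b\ne a$ have a common feedback law $P_0$, independent of $a$. The law $P_1$ for $a$ moves mass $\Delta$ from the value $m$ to $m+1$, and gives each of these values probability at least $1/4$. Hence $\mathrm{KL}(P_0\|P_1)\le\chi^2(P_0\|P_1)\le8\Delta^2$.

Let $N_a$ count the plays of $a$, and let $\mathbb E_0$ refer to feedback drawn from $P_0$ for every plan. The chain rule and Pinsker's inequality give

$$\mathbb E_aN_a\le\mathbb E_0N_a+2\Delta T\sqrt{\mathbb E_0N_a}.$$

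The average of the right side over $a$ is at most $T/k^m+2\Delta T\sqrt{T/k^m}\le T/2$. So the regret is at least $\Delta T/2$ for some $a$. ∎

## 4 An Upper Bound for Adversarial Scenarios

We now show that no construction can hide a good plan for much longer.

**Theorem 6.** *Let $4\le j\le m$ be an integer. If $T\ge(mk)^{48\sqrt{mj\ln j}}$, then $R_T^{\rm adv}\le 26T/j$.*

The proof uses Thompson sampling. If the best plan does better than the posterior predicts, we need an experiment that reveals this while guessing only a few of its actions. We find one by mixing the best plan with other plans and counting only the failures that occur on its own actions.

For plans $a,c$ and $S\subseteq[m]$, let $b^S$ be the *hybrid* that follows $a$ on $S$ and $c$ elsewhere. Define the *blame polynomial*

$$W_D(a,c;\rho)=\sum_{S\subseteq[m]}\rho^{|S|}(1-\rho)^{m-|S|}\Pr_{X\sim D}\big[\tau(b^S,X)\in S\big].\tag{2}$$

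For $\rho\in[0,1]$, this is the probability that a random hybrid first fails at a stage where it follows $a$. Let $d_b(D,D')$ be the total variation distance between the laws of $\tau(b,X)$ under $D$ and $D'$.

The first lemma says that plans near $c$ control the blame of hybrids that mostly follow $a$.

**Lemma 7.** *Let $r\ge1$ be an integer, and let $\eta$ be the maximum of $d_b(D,D')$ over plans $b$ within Hamming distance $r$ of $c$. For every plan $a$ and $0<\delta\le1/2$,*

$$|W_D(a,c;1-\delta)-W_{D'}(a,c;1-\delta)|\le8e^{-\delta r^2/(12m)}+e^{2r}\eta.$$

*Proof sketch.* The function $\rho W_D$ is bounded by $2$ on the complex disc with diameter $[0,1]$. Near $\rho=0$, the difference is governed by sets with $|S|\le r$. The three-circles theorem carries this bound to $1-\delta$. ∎

One hybrid is not enough, because the actions of $c$ may fail early and mask the failures of $a$. We handle this by inclusion–exclusion over $j$ random plans.

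Fix a distribution $\pi$ on plans. Let $\nu_n$ be the law of a *splice*: draw $n$ plans independently from $\pi$, and at each stage independently copy the action of a uniformly random one of them.

**Lemma 8.** *For every $\pi$ and $j\ge4$ there is a function $Z(a,X)$ such that, for all $a$ and $D$,*

$$1-f_D(a)=\mathbb E_{X\sim D}Z(a,X)-\sum_{n=1}^j(-1)^n\binom jn\,\mathbb E_{c\sim\nu_n}W_D\Big(a,c;1-\frac n{2j}\Big).\tag{3}$$

*Moreover, $Z(a,X)\ge-3/j$ for all $a$ and $X$, and $\mathbb E_{a\sim\pi}Z(a,X)\le5/j$ for all $X$.*

*Proof sketch.* Assign disjoint random sets of stages to the $j$ plans. The alternating sum factorizes at each stage where the action of $a$ fails. The first such stage contributes only if $a$ outlasts at least $j-1$ of the plans. By symmetry, the later ones contribute $O(1/j)$ in total. ∎

Algorithm 1 takes a prior on $(X_1,\dots,X_T)$ as input. Under this prior, let $a^*$ be the best plan in hindsight, with ties broken by a fixed rule.

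> **Algorithm 1: The SpliceAndPatch algorithm.**
>
> **Input:** $T,m,k,j$ and a prior on $(X_1,\dots,X_T)$.
>
> Set $r=\lceil7\sqrt{mj\ln j}\,\rceil$. In each round:
>
> 1. Compute the posterior law $\pi$ of $a^*$.
> 2. With probability $1-1/j$, play a sample from $\pi$.
> 3. Otherwise, draw $n\in[j]$ uniformly and $c\sim\nu_n$. Then, $r$ times, pick a uniform pair $(s,i)\in[m]\times[k]$ and overwrite the action at stage $s$ by $i$. Play the resulting plan.

*Proof of Theorem 6.* The planner has finitely many deterministic strategies, and the adversary has finitely many sequences. By von Neumann's minimax theorem, it suffices to bound the expected regret of Algorithm 1 under every prior.

*One round.* Condition on the history before round $t$. Let $\bar D$ be the law of $X_t$, and let $D_a$ be its law given also $a^*=a$. Let $\nu$ be the law of the plan in step 3, and put

$$\sigma_t=\mathbb E_{a\sim\pi}\mathbb E_{b\sim\nu}\,d_b(D_a,\bar D).$$

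The conditional expected regret of this round is at most

$$\frac1j+\mathbb E_{a\sim\pi}\big[f_{D_a}(a)-f_{\bar D}(a)\big].$$

Subtract (3) for $D_a$ from (3) for $\bar D$, and average over $a\sim\pi$. Since $\bar D$ does not depend on $a$, the two $Z$ terms contribute at most $5/j+3/j$.

Apply Lemma 7 with $\delta=n/(2j)$ to the remaining terms. As $r^2\ge48mj\ln j$, the exponential errors sum to at most

$$8\sum_{n=1}^j\binom jn j^{-2n}\le8(e^{1/j}-1)\le\frac{16}j.$$

Overwriting turns $c$ into any given plan within distance $r$ with probability at least $(mk)^{-r}$. Also, step 3 picks each $n$ with probability $1/j$. So the terms $e^{2r}\eta$ contribute at most $\Lambda\sigma_t$, where $\Lambda=j2^j(e^2mk)^r$. Altogether, the regret of the round is at most $25/j+\Lambda\sigma_t$.

*Information.* Given the history, $b_t$ is independent of $(a^*,X_t)$, and $\bar D=\mathbb E_{a\sim\pi}D_a$. The mutual information between $a^*$ and $(b_t,\tau(b_t,X_t))$ is therefore the average, over $a\sim\pi$ and $b_t$, of the KL divergence between the feedback laws under $D_a$ and $\bar D$. By the inequalities of Pinsker and Jensen, it is at least $2\sigma_t^2/j$.

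The entropy of $a^*$ is at most $m\ln k$, so the chain rule gives $\sum_t\mathbb E\sigma_t^2\le jm\ln k$. By Cauchy–Schwarz, the total regret is at most

$$\frac{25T}j+\Lambda\sqrt{Tjm\ln k}.$$

*The horizon.* This is at most $26T/j$ once $\sqrt T\ge \Lambda j^{3/2}\sqrt{m\ln k}$. We have $mk\ge8$, $j\le\min\{m,r\}$ and $r\ge5$, so

$$\Lambda j^{3/2}\sqrt{m\ln k}=j^{5/2}\,2^j\,e^{2r}(mk)^r\sqrt{m\ln k}\le(mk)^{3+7r/3}\le(mk)^{3r}.$$

Finally, $6r\le48\sqrt{mj\ln j}$, so the hypothesis on $T$ suffices. ∎

## 5 The Minimax Regret at Every Horizon

**Theorem 9.** *There are universal constants $c_0,C_0>0$ such that the following holds. Let $k\ge m\ge2$ and $T\ge2$, and put*

$$L=\log_kT,\qquad\Phi=\min\Big\{T,\ \frac{mT}{L^2},\ \sqrt{k^mT}\Big\}.$$

*Then*

$$c_0\,\Phi\ \le\ R_T^{\rm dep}\ \le\ R_T^{\rm adv}\ \le\ C_0\,\Phi\,\ln\Big(2+\frac{\min\{L,m\}^2}{m}\Big).$$

*Proof.* Write $x=L^2/m$.

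*Lower bound.* Let $q=\lceil1024x\rceil$. If $m<22^4$, Proposition 5 gives the claim. It also does so if $q\ge m$, since then $1024x>m-1\ge m/2$ and hence $T/x\le2048\,T/m$.

In the remaining case, $q\le m-1$ and $k\ge m\ge22^4$. The base in Theorem 2 then satisfies $B\ge\sqrt k/22\ge k^{1/4}\ge2$, so

$$B^{\sqrt{qm}/8}\ge k^{\sqrt{qm}/32}\ge k^L=T.$$

Theorem 2 gives $R_T^{\rm dep}\ge T/(16(1+1024x))=\Omega(\Phi)$.

*Upper bound.* An adversarial bandit with $N$ arms and rewards in $[0,1]$ admits regret $O(\sqrt{NT})$ against an oblivious adversary [AB09]. Hence

$$R_T^{\rm adv}=O\big(\min\{T,\sqrt{k^mT}\}\big).\tag{4}$$

This proves the claim if $x\le x_0$, for any fixed constant $x_0$. It also proves it if $L\ge2m$, since then $\sqrt{k^mT}\le T2^{-L/4}=O(T/L^2)$.

Otherwise, $x_0<x<4m$. Let $j=\lfloor x/(10^4\ln x)\rfloor$, which lies in $[4,m]$ when $x_0$ is large enough. Then $j\ln j\le x/10^4$, so

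$$(mk)^{48\sqrt{mj\ln j}}\le k^{96L/100}\le T.$$

Theorem 6 gives $R_T^{\rm adv}=O(T\ln x/x)$. Combining this with (4) and $x\le4\min\{L,m\}^2/m$ finishes the proof. ∎

Solving for $T$ gives the horizons stated in Section 1.1. The logarithmic factor does not affect where learning begins: along any sequence with $k\ge m\to\infty$, the minimax regret in either setting is $o(T)$ **if and only if** $\log_kT/\sqrt m\to\infty$.

At the other end, Proposition 5 and (4) give regret $\Theta(\sqrt{k^mT})$ for all $m,k\ge2$ and $T\ge m^2k^m$. The reduction to $k^m$ arms, which [KCB+25] set aside for independent stages, is thus minimax optimal for dependent stages at long horizons.

## 6 Conclusions

The polynomial guarantee of [KCB+25] cannot be extended to dependent stages by any algorithm. For $k\ge m$, what remains is a learning time of $k^{\Theta(\sqrt m)}$ at small constant accuracy, and an oblivious adversary is barely stronger than an i.i.d. source.

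We leave three questions open. The first is whether the logarithmic factor in Theorem 9 can be removed. The second is the minimax regret at short horizons when $k$ is much smaller than $\sqrt m$. There Theorem 6 still applies, but Theorem 2 no longer gives a constant advantage. The third is whether the regret of Theorem 6 can be attained in time polynomial in $T$.

## A Deferred Proofs

### Proof of Lemma 4

V. Markov's inequality (see [Riv90]) implies that every real polynomial $Q$ of degree at most $d$ satisfies

$$\max_{[-1,1]}|Q^{(q)}|\le\frac{d^{2q}}{1\cdot3\cdots(2q-1)}\max_{[-1,1]}|Q|.$$

Take $d=h-1$, so that $d^2\le qm/64$. Equip the polynomials of degree at most $d$ with the supremum norm on $[0,1]$. After rescaling the interval, the functional $Q\mapsto Q^{(q)}(1)/q!$ has norm at most

$$\frac{2^qd^{2q}}{q!\cdot1\cdot3\cdots(2q-1)}=\frac{(2d)^{2q}}{(2q)!}\le\Big(\frac{ed}q\Big)^{2q}.$$

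The space is finite-dimensional, so its dual unit ball is the convex hull of the functionals $Q\mapsto\pm Q(y)$ with $y\in[0,1]$. Hence there are finitely many $y_i\in[0,1]$ and reals $\theta_i$ such that

$$\frac{Q^{(q)}(1)}{q!\binom m{q+1}}=\sum_i\theta_iQ(y_i)\quad\text{whenever }\deg Q\le d,\qquad\sum_i|\theta_i|\le\frac{(ed/q)^{2q}}{\binom m{q+1}}.$$

For $w\le h$, the polynomial $g_w$ has degree at most $d$, and

$$\frac{g_w^{(q)}(1)}{q!}=\sum_{i<w}\binom iq=\binom w{q+1}.$$

This proves the identity. For the norm bound, use $\binom m{q+1}=\frac m{q+1}\binom{m-1}q\ge\frac m{q+1}\big(\frac{m-1}q\big)^q$ and $m\le2(m-1)$ to get

$$m\sum_i|\theta_i|\le(q+1)\Big(\frac{e^2d^2}{q(m-1)}\Big)^q\le(q+1)\Big(\frac{e^2}{32}\Big)^q\le\frac{q+1}{4^q}\le\frac12.\qquad∎$$

### Proof of Lemma 7

Write $F(\rho)=W_D(a,c;\rho)-W_{D'}(a,c;\rho)$. If $\eta\ge e^{-2r}$, the claim follows from $|F(1-\delta)|\le1$. If $r\ge m$, every hybrid is within distance $r$ of $c$, so $|F(1-\delta)|\le\eta$. Assume that neither holds.

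Let $U=\{\rho\in\mathbb C:|\rho-\frac12|<\frac12\}$. On this disc, $|\rho|^2+|1-\rho|^2<1$.

*A bound on all of $U$.* For a single scenario $X$, summing over the first failing stage gives

$$W_X(a,c;\rho)=\sum_{s:\,X_{s,a_s}=0}\rho\prod_{v<s}\big(\rho X_{v,a_v}+(1-\rho)X_{v,c_v}\big).$$

This holds on $[0,1]$ by independence, and hence as an identity of polynomials. Every factor lies in $\{0,1,\rho,1-\rho\}$, and it lies in $\{0,1-\rho\}$ if $X_{v,a_v}=0$. So on $U$, the $n$th summand has modulus at most $|\rho||1-\rho|^{n-1}$. Therefore

$$|\rho W_X|\le\frac{|\rho|^2}{1-|1-\rho|}\le\frac{2|\rho|^2}{1-|1-\rho|^2}\le2.$$

Averaging over $X$ gives $|\rho F(\rho)|\le4$ on $U$.

*A bound near zero.* Let $p=r/(24m)$, and let $\rho\in U$ satisfy $|\rho|\le3p$. The hybrid $b^S$ is within distance $|S|$ of $c$. Splitting (2) according to whether $|S|\le r$, and using $e/8<1/e$, we get

$$|F(\rho)|\le\eta(1+3p)^m+\sum_{n>r}\Big(\frac{3epm}n\Big)^n\le e^{-2r+r/8}+\sum_{n>r}(e/8)^n\le2e^{-r}.$$

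*Extrapolation.* The map $\xi=\rho/(1-\rho)$ sends $U$ conformally onto the right half-plane. The map $z=(\xi-p)/(\xi+p)$ sends that half-plane onto the unit disc. If $|z|\le1/2$, then $|\xi|\le3p$, and so $|\rho|=|\xi|/|1+\xi|\le3p$.

Thus $G(z)=\rho F(\rho)/4$ is analytic on the unit disc, with $|G|\le1$ everywhere and $|G|\le e^{-r}$ for $|z|\le1/2$. Hadamard's three-circles theorem states that $\ln\max_{|z|=R}|G(z)|$ is convex in $\ln R$. Consequently,

$$|G(z)|\le\exp\big(-r\min\{1,\log_2(1/|z|)\}\big)\le e^{-r(1-|z|)}.$$

At $\rho=1-\delta$ we have $\xi=1/\delta-1\ge1>p$. So $z\in(0,1)$ and $1-z=2p/(\xi+p)\ge2p\delta$. Since $\rho\ge1/2$,

$$|F(1-\delta)|\le8e^{-2pr\delta}=8e^{-\delta r^2/(12m)}.\qquad∎$$

### Proof of Lemma 8

Draw $c^1,\dots,c^j$ independently from $\pi$. Give each stage $s$ an independent label $\lambda_s$, equal to $0$ with probability $1/2$ and to each $i\in[j]$ with probability $1/(2j)$.

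For $I\subseteq[j]$, consider the plan that follows $c^{\lambda_s}$ at stages with $\lambda_s\in I$ and follows $a$ elsewhere. Let $Y_I$ indicate that this plan fails in $X$ and that the label of its first failing stage is not in $I$. Define

$$Z(a,X)=\mathbb E\sum_{I\subseteq[j]}(-1)^{|I|}Y_I,$$

where the expectation is over the labels and the plans $c^i$.

*The identity.* The variable $Y_\emptyset$ indicates that $a$ fails. For $|I|=n\ge1$, the set $S=\{s:\lambda_s\notin I\}$ contains each stage independently with probability $1-n/(2j)$. Given $S$, the other labels are independent and uniform on $I$. So the mean of $Y_I$ under $X\sim D$ is $\mathbb E_{c\sim\nu_n}W_D(a,c;1-\frac n{2j})$. This proves (3).

*Factorization.* Fix $a$ and $X$. Call the stages $s_1<s_2<\cdots$ with $X_{s,a_s}=0$ the *faults*. A failure counted by $Y_I$ must occur at a fault. In particular, $Z(a,X)=0$ if there are no faults.

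Consider the fault $s=s_n$. For $0\le i\le j$, let $\alpha_i$ indicate that $X$ allows the action of $a$ at every stage before $s$ with label $i$. For $i\in[j]$, let $\beta_i$ indicate the same for the action of $c^i$. The plan for $I$ reaches stage $s$ exactly when

$$\alpha_0\prod_{i\in I}\beta_i\prod_{i\in[j]\setminus I}\alpha_i=1.$$

Stage $s$ is then counted by $Y_I$ exactly when $I\subseteq J:=[j]\setminus\{\lambda_s\}$. Summing over $I\subseteq J$ with signs, this fault contributes

$$Z_n=\alpha_0\,\alpha_{\lambda_s}\prod_{i\in J}(\alpha_i-\beta_i)\in\{-1,0,1\},$$

and $Z(a,X)=\sum_n\mathbb EZ_n$. We set $Z_n=0$ if there are fewer than $n$ faults.

*The first fault.* At $s_1$, all $\alpha_i$ equal $1$, so $Z_1\in\{0,1\}$. If $Z_1=1$, then at least $j-1$ of the plans $c^i$ have $\tau(c^i,X)<\tau(a,X)$.

Among any $j+1$ numbers, at most two strictly exceed $j-1$ or more of the others. When $a\sim\pi$ independently, the plans $a,c^1,\dots,c^j$ are exchangeable. Hence

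$$\mathbb E_{a\sim\pi}\mathbb EZ_1\le\frac2{j+1}.\tag{5}$$

*Later faults.* Let $n\ge2$, and condition on the labels of all faults. Let $K$ be the set of labels of $s_1,\dots,s_{n-1}$, so that $\alpha_i=0$ exactly for $i\in K$. For $Z_n\ne0$ we need $0\notin K$, which has probability $2^{-(n-1)}$. We also need $\lambda_s\notin K$, so $K$ is a nonempty subset of $J$. Finally, we need

$$\beta_i=1\ \text{ for }i\in K,\qquad\beta_i=0\ \text{ for }i\in J\setminus K.\tag{6}$$

Define $\gamma_i$ in the same way as $\beta_i$, but ignoring the stages that are faults. Then $\gamma_i\ge\beta_i$, with equality for $i\notin K$. So (6) forces $\{i\in J:\gamma_i=1\}=K$.

The vector $(\gamma_1,\dots,\gamma_j)$ depends only on the plans $c^i$ and on the labels of the stages that are not faults. It is therefore exchangeable and independent of the conditioning. So (6) has conditional probability at most $1/\binom{|J|}{|K|}$.

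If $n\le j-1$, then $1\le|K|\le j-2<|J|$, and this probability is at most $1/(j-1)$. For $n\ge j$ we bound it by $1$. Since $j\ge4$,

$$\sum_{n\ge2}\mathbb E|Z_n|\le\frac1{j-1}\sum_{n\ge2}2^{-(n-1)}+\sum_{n\ge j}2^{-(n-1)}=\frac1{j-1}+2^{2-j}\le\frac3j.$$

Together with $Z_1\ge0$, this gives $Z(a,X)\ge-3/j$. Together with (5), it gives $\mathbb E_{a\sim\pi}Z(a,X)\le5/j$. ∎
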